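# The price of converting belief networks into decomposable models in Dempster–Shafer theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiroušek's scheme of local computations first converts a belief network into a decomposable model. In probability theory the cost of this step is controlled by treewidth. We determine the cost in Dempster–Shafer theory, for basic assignments on arbitrary finite frames that are stored exactly, as lists of focal elements.

For every acyclic directed graph $G$ we give linear conditions that characterise the logarithms of the numbers of focal elements of all marginals of a belief network, up to an additive constant depending only on the number of nodes. They yield a computable rational number $\omega(G)$ with the following property. If $G$ is fixed and each family marginal has at most $F$ focal elements, then the best decomposable representation has $\Theta(F^{\omega(G)})$ focal elements in the worst case. A single loop on $n\ge4$ nodes, whose moral graph has treewidth two, attains the largest possible exponent $n-2$. On these loops, with frames given as part of the input, computing a posterior is #P-hard even for $F=2$. We also give a conversion procedure none of whose intermediate results is larger than the final model.

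*Keywords:* Belief network; Decomposable model; Focal element; Composition operator; Fractional cover; Lower bound

## 1. Introduction

A basic assignment is a set function, so even in low dimension it is usually manageable only when it has few focal elements. For a method of local computation it is therefore important to know whether short lists of focal elements in the input lead to short lists during the computation.

Jiroušek [6] transferred the method of Lauritzen and Spiegelhalter [11] to belief networks based on the conditional independence of [8]. The method has two steps. First the moral graph is triangulated and the marginals on its cliques are computed. Then an observation with positive belief is propagated through the cliques. The second step only discards focal elements and changes their masses, so the size of all tables is decided by the first. The procedure for that step is taken over from probability theory, where it is cheap whenever the cliques are small.

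The goal of this paper is to find how cheap the first step can be made. The answer is not governed by the size of the cliques. We describe all constraints between the numbers of focal elements of the marginals of a belief network, up to factors depending only on the number of nodes (Propositions 6 and 9). From this we obtain, for every fixed graph, the exact worst-case exponent of the conversion (Proposition 11). The lower bound holds even if the decomposable graph is chosen after the network is known. The frames must be allowed to grow, but frames of size polylogarithmic in the number of focal elements suffice.

The closest earlier result known to us is the bound of Atserias, Grohe and Marx [2,4], by which the worst-case size of a join of relations is determined by a fractional edge cover. It has been applied to sparse probabilistic models in [1]. We use its two tools, Shearer's lemma and linear programming duality. The bound itself does not carry over to marginals of belief networks, because a set, unlike a point, is not determined by its projections. Orponen [13] proved that Dempster's rule is #P-complete, but that rule is not used in the models studied here. The later papers [7,16] compare directed and compositional models of belief functions. We are not aware of a published lower bound for the conversion in [6].

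The rest of this section and Section 2 collect the necessary notions. Section 3 proves the inequalities, Section 4 shows that there are no others, and Section 5 draws the consequences for local computations.

### 1.1. Notation

We write $[j]=\{1,\dots,j\}$ and $N=[n]$. Each $i\in N$ has a finite nonempty frame $\mathbf X_i$. For $K\subseteq N$, the space $\mathbf X_K$ is the product of the frames $\mathbf X_i$, $i\in K$; the space $\mathbf X_\emptyset$ has one point. Projections of points and sets are denoted $x^{\downarrow K}$ and $A^{\downarrow K}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is
$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$
If $A^{\downarrow K\cap L}=B^{\downarrow K\cap L}$, then $A\bowtie B$ has projections $A$ and $B$.

Logarithms are binary, and bits are added modulo 2. The symbol $c_n$ stands for a number depending only on $n$, not always the same one.

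### 1.2. Basic assignments

A *basic assignment* $m$ on $\mathbf X_N$ is the probability distribution of a random nonempty set $\mathsf A\subseteq\mathbf X_N$. Its *marginal* $m^{\downarrow K}$ is the distribution of $\mathsf A^{\downarrow K}$. The sets of positive mass are its *focal elements*, and $\|m\|$ is their number. We will study the function
$$h_m(K)=\log\|m^{\downarrow K}\|\qquad(K\subseteq N),$$
which is nondecreasing in $K$.

### 1.3. Independence and composition

The following is Definition 3 of [6], written in terms of the random set.

**Definition 1** (Conditional independence)**.** For disjoint $K,L,M\subseteq N$ we write $K\perp\!\!\!\perp L\mid M$ if
$$\mathsf A^{\downarrow K\cup L\cup M}=\mathsf A^{\downarrow K\cup M}\bowtie\mathsf A^{\downarrow L\cup M}$$
with probability one, and the two sets on the right are stochastically independent given $\mathsf A^{\downarrow M}$.

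We need the operator of composition [9] only for assignments $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$ such that every focal element of $m_1^{\downarrow K\cap L}$ is focal for $m_2^{\downarrow K\cap L}$. Then
$$(m_1\triangleright m_2)(A)=\frac{m_1(A^{\downarrow K})\,m_2(A^{\downarrow L})}{m_2^{\downarrow K\cap L}(A^{\downarrow K\cap L})}$$
if $A=A^{\downarrow K}\bowtie A^{\downarrow L}$ and the denominator is positive. All other sets have mass zero.

Let $m_{|i;a}$ be the assignment on $\mathbf X_i$ whose only focal element is $\{a\}$. If $m^{\downarrow\{i\}}(\{a\})>0$, the *posterior* $m_{|i;a}\triangleright m$ of [6] is the distribution of $\mathsf A$ given $\mathsf A^{\downarrow\{i\}}=\{a\}$.

In the next assertion, the first item is proved in [8]. The other two follow directly from the definitions (cf. [6, Propositions 3 and 4]).

**Proposition 1** (Basic properties)**.**

1. *The relation $\perp\!\!\!\perp$ is a semigraphoid. That is, it is symmetric, and $K\perp\!\!\!\perp L\cup L'\mid M$ holds if and only if both $K\perp\!\!\!\perp L'\mid M$ and $K\perp\!\!\!\perp L\mid M\cup L'$ hold (decomposition, weak union and contraction).*
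2. *If $K\setminus L\perp\!\!\!\perp L\setminus K\mid K\cap L$, then $m^{\downarrow K\cup L}=m^{\downarrow K}\triangleright m^{\downarrow L}$.*
3. *Let $K\perp\!\!\!\perp L\mid M$, and let $A,B$ be focal elements of $m^{\downarrow K\cup L\cup M}$ with $A^{\downarrow M}=B^{\downarrow M}$. Then $A^{\downarrow K\cup M}\bowtie B^{\downarrow L\cup M}$ is also a focal element.*

## 2. Graphical models

### 2.1. Belief networks

Throughout, $G$ is an acyclic directed graph (DAG) on $N$ in which parents have smaller numbers than their children. The *family* of $i$ is $fam(i)=pa(i)\cup\{i\}$, where $pa(i)$ is the set of its parents. A *source* is a node without parents. The set $an(C)$ consists of the nodes of $C$ and all their ancestors, and $V$ is *ancestral* if $an(V)=V$.

The graph $M(C)$ has node set $an(C)$. Two nodes are adjacent in it if they both lie in $fam(i)$ for some $i\in an(C)$. Thus $M(N)$ is the *moral graph* of $G$.

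**Definition 2** (Belief network)**.** A basic assignment $m$ is a *belief network* (BN) with graph $G$ if
$$\{j\}\perp\!\!\!\perp[j-1]\setminus pa(j)\mid pa(j)\qquad\text{for all } j\in N.$$
It is *$F$-sparse* if $\|m^{\downarrow fam(j)}\|\le F$ for all $j$.

By the Factorisation lemma [6, Proposition 3], these are the belief networks of [6, Definition 4]. Unless stated otherwise, all BNs have graph $G$. The next assertion is the directed global Markov property, which holds in every semigraphoid [10].

**Proposition 2** (Separation)**.** *Let $m$ be a BN, and let an ancestral set $V$ be the disjoint union of $D$, $S$ and $T$. If each $fam(i)$, $i\in V$, is contained in $D\cup S$ or in $T\cup S$, then $D\perp\!\!\!\perp T\mid S$.*

**Proof.** We use induction on $|V|$, the empty case being trivial. Let $j=\max V$. By symmetry assume $fam(j)\subseteq D\cup S$, and put $D'=D\setminus\{j\}$, $S'=S\setminus\{j\}$. By induction $D'\perp\!\!\!\perp T\mid S'$. Definition 2, decomposition and weak union give $\{j\}\perp\!\!\!\perp T\mid D'\cup S'$. Contraction gives $D'\cup\{j\}\perp\!\!\!\perp T\mid S'$. This is the claim if $j\in D$, and it implies the claim by weak union if $j\in S$. $\square$

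We will construct networks node by node. Let $\xi_1,\dots,\xi_n$ be independent random variables. A *rule* of node $j$ assigns to each nonempty $P\subseteq\mathbf X_{pa(j)}$ and each value of $\xi_j$ a set $R_j(P,\xi_j)\subseteq\mathbf X_{fam(j)}$ whose projection to $pa(j)$ contains $P$. The rules *generate* the set $\mathsf A=\mathsf A_n$, where
$$\mathsf A_0=\mathbf X_\emptyset,\qquad \mathsf A_j=\mathsf A_{j-1}\bowtie R_j\big(\mathsf A_{j-1}^{\downarrow pa(j)},\xi_j\big).$$

**Proposition 3** (Generating rules)**.** *A basic assignment is a BN if and only if it is the distribution of a set generated by rules. For ancestral $V$, the set $\mathsf A^{\downarrow V}$ is obtained by applying only the rules of the nodes of $V$, and it is the join of the sets $\mathsf A^{\downarrow fam(i)}$, $i\in V$.*

**Proof.** Every point of $\mathsf A_{j-1}$ extends to a point of $\mathsf A_j$, so $\mathsf A_j=\mathsf A^{\downarrow[j]}$. With $P=\mathsf A_{j-1}^{\downarrow pa(j)}$ we have
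$$\mathsf A^{\downarrow fam(j)}=P\bowtie R_j(P,\xi_j),\qquad \mathsf A_j=\mathsf A_{j-1}\bowtie\mathsf A^{\downarrow fam(j)}.$$
Since $\xi_j$ is independent of $\mathsf A_{j-1}$, the condition of Definition 2 holds.

Conversely, given a BN $m$, let $R_j(P,\xi_j)$ have the conditional distribution of the projection to $fam(j)$ given that the projection to $pa(j)$ is $P$. If $P$ has mass zero, take $P\times\mathbf X_j$. By Definition 2 and induction, $\mathsf A_j$ has distribution $m^{\downarrow[j]}$.

Let $V$ be ancestral. A step $j\notin V$ does not change the projection to the nodes of $V$ treated so far. A step $j\in V$ joins this projection with $R_j(P,\xi_j)$, because $pa(j)\subseteq V$. So $\mathsf A^{\downarrow V}$ is a join of sets defined on families, and any such join equals the join of its own projections to these families. $\square$

### 2.2. Decomposable models

An undirected graph on $N$ is *decomposable* if it has no chordless cycle of length at least four. Its cliques can then be arranged in a *join tree*, in which the cliques containing any given node form a subtree. They can also be ordered as $C_1,\dots,C_r$ with the *running intersection property* (RIP): for $l\ge2$ and $U_l=C_1\cup\dots\cup C_{l-1}$, the set $C_l\cap U_l$ lies in one earlier clique [3].

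An assignment $m$ is *decomposable* with respect to this graph if $C_l\setminus U_l\perp\!\!\!\perp U_l\setminus C_l\mid C_l\cap U_l$ for all $l\ge2$. In that case
$$m=m^{\downarrow C_1}\triangleright\dots\triangleright m^{\downarrow C_r},$$
evaluated from left to right [6, Proposition 6], and every focal element is the join of its projections to the cliques. We call this list of marginals a *decomposable representation* of $m$.

A *triangulation* is a decomposable graph on $N$ containing the moral graph. A BN is decomposable with respect to every triangulation. This follows from Proposition 2 with $V=N$ and from decomposition, since $C_l\cap U_l$ separates $C_l\setminus U_l$ from $U_l\setminus C_l$.

A particular BN may have other decomposable representations too. The following device excludes them. Let a value of node $j$ consist of a bit $z_j$ and one bit $w_{jc}$ for each child $c$ of $j$. Let $B_G$ be the set of points satisfying
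$$z_j=\sum_{p\in pa(j)}w_{pj}\qquad\text{for all } j.$$

**Proposition 4** (Parity set)**.** *The assignment whose only focal element is $B_G$ is a BN. If $B_G$ is the join of its projections to the cliques of a graph on $N$, then this graph contains the moral graph.*

**Proof.** The $j$th equation is a rule of node $j$, which gives the first claim. Suppose that no clique contains $fam(j)$. Take $x\in B_G$ and change its bit $z_j$, obtaining $x'\notin B_G$. On a clique missing $j$, the point $x'$ agrees with $x$. On a clique missing a parent $p$ of $j$, it agrees with the point of $B_G$ obtained by changing $w_{pj}$ as well. Hence $x'$ lies in the join of the projections, a contradiction. $\square$

## 3. Screening inequalities

If all focal elements are singletons, then $h_m(K\cup L)\le h_m(K)+h_m(L)$. This is why small cliques give small tables in probability theory. For general basic assignments the inequality fails, and this section finds its replacement.

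Paths are understood to be simple and to include their end nodes. A path may consist of a single node.

**Definition 3** (Screening)**.** Let $C,S\subseteq N$ with $C\neq\emptyset$. The set $S$ *screens* a node $i\in an(C)$ from $C$ if every path in $M(C)$ from a node of $fam(i)$ to a node of $C$ meets $S$. The set of all such $i$ is denoted $W(S,C)$. A *screening cover* of $C$ is a system of weights $\lambda_S\ge0$, $S\subseteq N$, such that
$$\sum_{S:\ i\in W(S,C)}\lambda_S\ge1\qquad\text{for all } i\in an(C).$$

A superset of $C$ screens all of $an(C)$. A superset of $fam(i)$ screens $i$, provided $i\in an(C)$.

**Definition 4** (Admissible function)**.** A function $h:\mathcal P(N)\to[0,\infty)$ is *admissible* if

- **[a]** $h(C)\le\sum_S\lambda_S\,h(S)$ for every nonempty $C$ and every screening cover $\lambda$ of $C$;
- **[b]** $h(K\cup L)=h(K)+h(L)$ whenever $an(K)\cap an(L)=\emptyset$.

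An admissible function is nondecreasing and vanishes on $\emptyset$. Since $h\ge0$, it suffices to check [a] at the finitely many vertices of the polyhedron of covers. The admissible functions therefore form a rational polyhedral cone.

We use Shearer's lemma in the following form [2, Lemma 2].

**Proposition 5** (Fractional covers)**.** *Let $Z$ be a finite nonempty set of vectors with coordinates indexed by $V$. Let sets $W_1,\dots,W_p\subseteq V$ have weights $\lambda_l\ge0$ such that each element of $V$ lies in sets of total weight at least one. Then $|Z|\le\prod_l|Z_l|^{\lambda_l}$, where $Z_l$ is the set of restrictions to $W_l$ of the vectors of $Z$.*

**Proposition 6** (Necessity)**.** *For every BN $m$, the function $h_m$ is admissible.*

**Proof.** If $an(K)\cap an(L)=\emptyset$, Proposition 2 and decomposition give $K\perp\!\!\!\perp L\mid\emptyset$. The focal elements of $m^{\downarrow K\cup L}$ are then exactly the products of those of $m^{\downarrow K}$ and $m^{\downarrow L}$. This proves [b].

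For [a], fix a nonempty $C$ and put $V=an(C)$. We proceed in three steps.

**A. Representatives.** By Proposition 3, a focal element $A$ of $m^{\downarrow V}$ is determined by its *code*
$$z(A)=(A^{\downarrow fam(i)})_{i\in V}.$$
Order the subsets of each $\mathbf X_{fam(i)}$ linearly, and order the codes lexicographically. For each focal element of $m^{\downarrow C}$, select the focal element of $m^{\downarrow V}$ with the least code among those projecting onto it. Let $Z$ be the set of codes of the selected elements. Then $|Z|=\|m^{\downarrow C}\|$.

**B. Exchange.** Let $S\subseteq V$ and $W=W(S,C)$. We claim that two selected elements $A,B$ with $A^{\downarrow S}=B^{\downarrow S}$ have codes that agree on $W$.

Let $T$ be the set of nodes from which $C$ can be reached in $M(C)$ by a path avoiding $S$, and let $D=V\setminus(S\cup T)$. Then $C\subseteq T\cup S$. If $i\in W$, then $fam(i)$ misses $T$, so $fam(i)\subseteq D\cup S$. If $i\in V\setminus W$, then $fam(i)$ meets $T$. As it is complete in $M(C)$, it lies in $T\cup S$. Proposition 2 now gives $D\perp\!\!\!\perp T\mid S$.

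Suppose that the two codes differ on $W$. We may assume that $z(B)$ is the smaller one at the first coordinate in $W$ where they differ. By Proposition 1,
$$A'=A^{\downarrow T\cup S}\bowtie B^{\downarrow D\cup S}$$
is a focal element of $m^{\downarrow V}$. It has the same projection to $C$ as $A$. Its code agrees with $z(B)$ on $W$ and with $z(A)$ elsewhere. Hence $z(A')<z(A)$, contrary to the selection of $A$.

**C. Counting.** For any $S\subseteq N$ we have $W(S,C)=W(S\cap V,C)$. By step B, the vectors of $Z$ have at most $\|m^{\downarrow S\cap V}\|\le\|m^{\downarrow S}\|$ different restrictions to $W(S,C)$. For a screening cover $\lambda$, Proposition 5 gives
$$\|m^{\downarrow C}\|=|Z|\le\prod_S\|m^{\downarrow S}\|^{\lambda_S}.\qquad\square$$

**Example:** Take the chain $1\to2\to\dots\to n$ with $n\ge3$, and let $C=\{1,n-1,n\}$. The set $\{1,n-1\}$ screens all nodes except $n$, so
$$h_m(C)\le h_m(\{1,n-1\})+h_m(\{n-1,n\}).$$
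The sets $\{1,n\}$ and $\{n-1,n\}$ also have union $C$, but neither screens node 2. Proposition 7 below shows that each of their marginals can have a single focal element while $m^{\downarrow C}$ has arbitrarily many.

## 4. Realisation of admissible functions

We first give each ancestor of $C$ a random table of bits. The table will be readable from the projection to $C$ and invisible in the projection to any set that does not screen the node. It is hidden by one-time pads sent along paths, an idea known from secure transmission in networks [5]. Here the pads are not random: each focal element contains all their possible values.

**Proposition 7** (Hidden tables)**.** *Let $C\neq\emptyset$, and let $b_i$, $i\in an(C)$, be nonnegative integers. There is a BN $m$ with frames of size at most $c_n(1+\max_i b_i)^n$ such that*
$$h_m(C)=\sum_{i\in an(C)}b_i,\qquad h_m(S)\le\sum_{i\in W(S,C)}b_i\quad\text{for all } S\subseteq N.$$

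**Proof.** Put $V=an(C)$. Nodes outside $V$ get one-point frames.

**A. Construction.** For $i\in V$ let $\xi_i$ be a uniformly random function $\{0,\dots,b_i\}\to\{0,1\}$ with $\xi_i(0)=0$. These tables are independent. Let $\Pi_i$ be the set of paths in $M(C)$ that start in $fam(i)$ and end in $C$. For each edge $e$ of $M(C)$, fix a node $o(e)\in V$ whose family contains $e$.

We introduce two kinds of free quantities:

- an *address* $a_i\in\{0,\dots,b_i\}$ for each $i\in V$;
- a *pad* $r(i,\pi,v)\in\{0,1\}$ for each $i\in V$, $\pi\in\Pi_i$ and node $v$ of $\pi$. This pad is *held* by $v$.

From them we form *messages*. Node $i$ issues the address $a_i$ and the bit
$$y_i=\xi_i(a_i)+\sum_{\pi\in\Pi_i}r(i,\pi,\text{first node of }\pi).$$
For each $i\in V$, each $\pi\in\Pi_i$ and each edge $e=\{u,v\}$ of $\pi$, node $o(e)$ issues the bit
$$r(i,\pi,u)+r(i,\pi,v).\tag{1}$$

A value of node $j\in V$ lists the pads held by $j$ and all messages issued by nodes of $an(\{j\})$. It consists of at most $n$ addresses and at most $c_n$ bits, which gives the bound on the frames. Let $A(\xi)$ be the set of points obtained from all choices of addresses and pads, and let $m$ be the distribution of $A(\xi)$.

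This set is generated by the following rules. Node $j\in V$ chooses its own address and pads freely. It computes its own messages from $\xi_j$, $a_j$ and the pads held in $fam(j)$. It copies the messages of each proper ancestor from a fixed parent that carries them. This can be done for any values of the parents, so $m$ is a BN by Proposition 3.

**B. The projection to $C$ determines $\xi$.** A point of $A(\xi)^{\downarrow C}$ shows all messages, because $V=an(C)$. It also shows the pad at the last node of every path. Going backwards along each path and using (1), we recover all pads. Then $y_i$ gives $\xi_i(a_i)$. Every address occurs in some point, so the set $A(\xi)^{\downarrow C}$ determines all tables. Thus $h_m(C)=\sum_i b_i$.

**C. The projection to $S$ depends only on the screened tables.** Let $i\in V\setminus W(S,C)$, and choose $\pi\in\Pi_i$ avoiding $S$. Let $\xi$ and $\xi'$ differ only in the $i$th table. Given a choice of addresses and pads for $\xi$, add $\xi_i(a_i)+\xi'_i(a_i)$ to the pads $r(i,\pi,v)$ for all nodes $v$ of $\pi$. The new choice produces for $\xi'$ the same messages as the old choice did for $\xi$, and no pad held in $S$ has changed. Hence $A(\xi)^{\downarrow S}\subseteq A(\xi')^{\downarrow S}$, and by symmetry the two sets are equal.

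Changing tables one at a time, we see that $A(\xi)^{\downarrow S}$ is a function of the tables $\xi_i$ with $i\in W(S,C)$. This proves the inequality. $\square$

Next we combine the networks built for different sets $C$. A convex combination of BNs need not be a BN, since different sources cannot make a common random choice. We therefore let the sources choose separately, and use condition [b] to pay for their disagreements.

**Proposition 8** (Mixing)**.** *Let $h$ be admissible. Let $m_1,\dots,m_q$ be BNs, where $m_t$ has frames $\mathbf X_j^t$ and $h_{m_t}\le h$. Assume that $\mathbf X_j^1,\dots,\mathbf X_j^q$ are disjoint for each $j$, and let $\dagger$ be a new symbol. Then there is a BN $m$ with frames $\mathbf X_j^1\cup\dots\cup\mathbf X_j^q\cup\{\dagger\}$ such that every focal element of every $m_t$ is focal for $m$, and*
$$h_m\le h+n\log q.$$

**Proof.** Take rules generating independent sets $\mathsf A^1,\dots,\mathsf A^q$ with distributions $m_1,\dots,m_q$. Define new rules as follows. Each source draws, independently, a uniform *mode* $t\in[q]$ and applies its rule from $m_t$. Any other node $j$ applies its rule from $m_t$ if $P\subseteq\mathbf X^t_{pa(j)}$, and it then has mode $t$. If there is no such $t$, it uses the set $P\times\{\dagger\}$ and has mode $\dagger$. Let $m$ be the resulting BN.

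A node other than a source has mode $t\in[q]$ exactly when all its parents do. So the sets $V_t$ of nodes with mode $t$ are determined by the modes of the sources, and $V_1,\dots,V_q$ are disjoint ancestral sets. By induction over the nodes and Proposition 3, the generated set is
$$\mathsf A=(\mathsf A^1)^{\downarrow V_1}\times\dots\times(\mathsf A^q)^{\downarrow V_q}\times\{\dagger\}^{V_\dagger}.$$
If all sources draw $t$, then $\mathsf A=\mathsf A^t$. This proves the claim about focal elements.

For fixed modes, the logarithm of the number of values of $\mathsf A^{\downarrow S}$ is at most
$$\sum_{t=1}^q h(S\cap V_t)=h(S\setminus V_\dagger)\le h(S),$$
where the equality follows from [b]. The sources have at most $q^n$ choices of modes. $\square$

**Proposition 9** (Sufficiency)**.** *For every admissible $h$ there is a BN $m$ with frames of size at most $c_n(1+h(N))^n$ such that*
$$h(C)-n\le h_m(C)\le h(C)+n^2\qquad\text{for all } C\subseteq N.$$
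*Moreover, every decomposable representation of $m$ comes from a triangulation.*

**Proof.** Fix a nonempty $C$. The minimum of $\sum_S\lambda_Sh(S)$ over the screening covers of $C$ equals $h(C)$: it is at least $h(C)$ by [a], and weight one on $C$ is a cover. By linear programming duality there are numbers $\mu_i\ge0$, $i\in an(C)$, with
$$\sum_i\mu_i=h(C),\qquad\sum_{i\in W(S,C)}\mu_i\le h(S)\quad\text{for all } S.$$
Proposition 7 with $b_i=\lfloor\mu_i\rfloor\le h(N)$ gives a BN $m_C$ with $h_{m_C}\le h$ and $h_{m_C}(C)\ge h(C)-n$.

Apply Proposition 8, with $q=2^n$, to these $2^n-1$ networks and the network of Proposition 4. The result $m$ satisfies the stated bounds. It has $B_G$ as a focal element, so the last claim follows from Proposition 4. $\square$

## 5. Local computations

### 5.1. Size of the decomposable model

In [6] the triangulation is chosen from the graph alone. The worst case for such a choice is found clique by clique. For nonempty $C$, let $\rho(C)$ be the least total weight of a screening cover of $C$ that uses only the sets $fam(1),\dots,fam(n)$. Weight one on every family is such a cover, so $\rho(C)\le n$. Put $\rho(\emptyset)=0$.

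**Proposition 10** (One marginal)**.** *Let $C\subseteq N$ be nonempty. Every $F$-sparse BN satisfies $\|m^{\downarrow C}\|\le F^{\rho(C)}$. For infinitely many $F$ there is an $F$-sparse BN, on suitable frames, for which equality holds.*

**Proof.** The inequality follows from Proposition 6. By duality there are rational $\mu_i\ge0$ with $\sum_i\mu_i=\rho(C)$ and $\sum_{i\in W(fam(k),C)}\mu_i\le1$ for all $k$. Let $b$ be any common denominator of these numbers. Apply Proposition 7 with $b_i=b\mu_i$, and take $F=2^b$. $\square$

One may hope to do better by adapting the decomposable graph to the network. The limit of this approach is the following quantity, whose max–min form follows the widths of Marx [12].

**Definition 5** (Conversion exponent)**.** Call an admissible function *normalised* if $h(fam(i))\le1$ for all $i$. Put
$$\omega(G)=\max_h\ \min_H\ \max_C\ h(C),$$
where $h$ ranges over normalised admissible functions, $H$ over triangulations, and $C$ over the cliques of $H$.

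Normalised functions satisfy $h\le\rho\le n$, so they form a rational polytope. If one clique is selected in each triangulation, maximising the least value of $h$ on the selected cliques is a linear program. The number $\omega(G)$ is the largest of these finitely many optima. It is therefore attained, rational and computable.

**Proposition 11** (Price of conversion)**.** *Let $G$ be a DAG on $n$ nodes.*

1. *For $F\ge2$, every $F$-sparse BN has a decomposable representation in which each marginal has at most $F^{\omega(G)}$ focal elements.*
2. *For $F\ge2^{n^2}$, there is an $F$-sparse BN with frames of size at most $c_n(\log F)^n$ such that each of its decomposable representations contains a marginal with at least $2^{-n^3-n}F^{\omega(G)}$ focal elements.*
3. *If $G$ has only one source, then $\rho$ is admissible and $\omega(G)=\min_H\max_C\rho(C)$.*

**Proof.** By Proposition 6, the function $h_m/\log F$ of an $F$-sparse BN is admissible and normalised. This gives the first item.

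For the second, let $h^*$ attain the maximum in Definition 5, and apply Proposition 9 to $(\log F-n^2)h^*$. The resulting BN has $h_m(fam(i))\le\log F$ for all $i$. Each of its decomposable representations comes from a triangulation, and so has a clique $C$ with $h^*(C)\ge\omega(G)$. Since $\omega(G)\le n$,
$$h_m(C)\ge(\log F-n^2)\,\omega(G)-n\ge\omega(G)\log F-n^3-n.$$

If there is only one source, any two nonempty ancestral sets intersect, so [b] says only that $h(\emptyset)=0$. Condition [a] is preserved by pointwise suprema. Hence the pointwise supremum of all normalised admissible functions is itself normalised and admissible. By Propositions 6 and 10 it equals $\rho$, which proves the third item. $\square$

A decomposable graph on $N$ has at most $n$ cliques. For fixed $G$, the worst-case total number of focal elements in a best representation is thus $\Theta(F^{\omega(G)})$.

### 5.2. A single loop

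For $n\ge4$, let $L_n$ consist of the directed path $1\to2\to\dots\to n$ and the arc $1\to n$. Its moral graph is the cycle on $1,\dots,n-1$ together with the triangle $\{1,n-1,n\}$. It has a triangulation with three-element cliques. An $F$-sparse probabilistic network on $L_n$ therefore has a decomposable representation with at most $F^3$ positive entries per table.

**Proposition 12** (The loop is a worst graph)**.** *Let $n\ge4$.*

1. *$\omega(L_n)=n-2$, and $\omega(G)\le n-2$ for every DAG $G$ on $n$ nodes.*
2. *There is a 2-sparse BN with graph $L_n$ and frames of size at most $16n$ such that each of its decomposable representations contains a marginal with $2^{n-2}$ focal elements. The whole $n$-dimensional assignment has the same number of focal elements.*

**Proof.** Every triangulation for $L_n$ contains a triangle
$$C=\{1,v,n-1\}\quad\text{with } 1<v<n-1.\tag{2}$$
Indeed, take a shortest path from 1 to $n-1$ in the triangulation that uses neither node $n$ nor the edge $\{1,n-1\}$. Together with that edge it forms a chordless cycle, which must be a triangle.

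**A. The exponent.** For $C$ as in (2), the graph $M(C)$ is the path on $[n-1]$. After the nodes of any one family are removed from it, each remaining component meets $C$. So a family screens $i$ only if it contains $fam(i)$. For $2\le i\le n-1$ the only such family is $fam(i)$ itself. Hence $\rho(C)\ge n-2$. By item 3 of Proposition 11, $\rho$ is nondecreasing and $\omega(L_n)\ge n-2$.

Now let $G$ be arbitrary. If it has no arc within $[n-1]$, its moral graph is decomposable and all cliques are families, so $\omega(G)\le1$. Otherwise let $j<n$ be the first node that has a parent, say $p$. Then $fam(p)=\{p\}\subseteq fam(j)$, so $\rho([n-1])\le n-2$. The union of the complete graphs on $[n-1]$ and on $fam(n)$ is a triangulation, which gives $\omega(G)\le n-2$.

**B. The example.** For a finite set $Q$ and two further symbols $\alpha,\beta$, put $Y=Q\cup\{\alpha,\beta\}$. For $T\subseteq Q$ define
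$$R(T)=(\{\alpha\}\times Y)\cup(Y\times\{\beta\})\cup\{(c,c):c\in T\}.$$
Both projections of $R(T)$ equal $Y$. The relational product, taken from left to right, satisfies
$$R(T)\circ R(T')=R(T\cap T').\tag{3}$$

Let $Q=\{\ell_i,r_i:2\le i\le n-1\}$, and let $\xi_2,\dots,\xi_{n-1}$ be independent fair bits. Put $T_i=Q$ if $\xi_i=1$, and $T_i=Q\setminus\{\ell_i,r_i\}$ otherwise. Then remove all the symbols $r_2,\dots,r_{n-1}$ from $T_2$, and all the symbols $\ell_2,\dots,\ell_{n-1}$ from $T_{n-1}$.

Nodes $1,\dots,n-1$ have frame $Y$, and node $n$ has a one-point frame. The rule of node 1 is the set $Y$. The rule of node $i$, $2\le i\le n-1$, is $R(T_i)$. By (3),
$$\mathsf A^{\downarrow\{u,v\}}=R(T_{u+1}\cap\dots\cap T_v)\qquad(1\le u<v\le n-1).$$
In particular, $\mathsf A^{\downarrow\{1,n-1\}}=R(\emptyset)$ is constant, so the network is 2-sparse.

Let $C$ be as in (2). For $2\le i\le v$, the pair $(\ell_i,\ell_i)$ lies in $\mathsf A^{\downarrow\{1,v\}}$ exactly when $\xi_i=1$. For $v<i\le n-1$, the pair $(r_i,r_i)$ lies in $\mathsf A^{\downarrow\{v,n-1\}}$ exactly when $\xi_i=1$. So $\mathsf A^{\downarrow C}$ determines all the bits, and the marginal on any superset of $C$ has $2^{n-2}$ focal elements.

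Finally, take the nodewise Cartesian product of these frames and rules with those of Proposition 4. No number of focal elements changes, and the frames have at most $8(2n-2)$ elements. If a product of $\mathsf A$ with $B_{L_n}$ is the join of its projections to the cliques of a graph, then so is $B_{L_n}$. By Proposition 4, all decomposable representations now come from triangulations. $\square$

**Remark 1.** Adding nodes can lower the exponent, because sparsity is then required of more marginals. Add to $L_n$, for each $v$ with $1<v<n-1$, a childless node with parents 1 and $v$. The moral graph becomes decomposable. Each clique is a family or has the form $\{1,v,v+1\}$ with $v<n-1$. The latter has a screening cover by two families, as in the example of Section 3. The exponent is therefore at most 2.

On the loop, the difficulty remains even if one gives up decomposable models. The next proof adapts the usual encoding of a formula in disjunctive normal form by a nondeterministic automaton.

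**Proposition 13** (Hardness of the posterior)**.** *The following task is #P-hard under polynomial-time Turing reductions. The input consists of the frames and family marginals of a 2-sparse BN $m$ with graph $L_n$, with focal elements listed point by point, where $\mathbf X_n=\{0,1\}$ and $m^{\downarrow\{n\}}(\{1\})>0$. The output is $(m_{|n;1}\triangleright m)^{\downarrow\{n-2\}}$.*

**Proof.** Counting the inputs accepted by a Boolean circuit is #P-hard [15]. Take a circuit with $p$ inputs and $g\ge1$ gates of fan-in at most two. Introduce $k=p+g$ Boolean variables, one for each input and gate, with the output gate last. Let $Q$ be a set of $O(g)$ clauses saying that every gate has the correct value. Exactly $2^p$ of the $2^k$ truth assignments satisfy all these clauses.

Give the variables independent fair values $\eta_1,\dots,\eta_k$. Let $T_t\subseteq Q$ consist of the clauses containing no literal of the $t$th variable that $\eta_t$ makes true. Then $T=T_1\cap\dots\cap T_k$ is the set of violated clauses.

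Use $Y$ and $R(\cdot)$ from the previous proof, and put $J=R(\emptyset)\cup(Q\times Q)$ and $n=k+4$. Nodes $1,\dots,n-1$ have frame $Y$, except that node $n-2$ has one additional value $\gamma$. The rules are these:

- node 1 uses $Y$, and node 2 uses $J$;
- node $t+2$, for $1\le t\le k$, uses $R(T_t)$, to which node $k+2=n-2$ adds the pair $(\alpha,\gamma)$ if $\eta_k=1$;
- node $n-1$ uses $J\cup\{(\gamma,\beta)\}$;
- node $n$ uses $P\times\{1\}$ if $P=R(\emptyset)$, and $P\times\{0\}$ otherwise.

A point containing $\gamma$ has $x_1=\alpha$ and $x_{n-1}=\beta$, a pair already in $R(\emptyset)$. Hence
$$\mathsf A^{\downarrow\{1,n-1\}}=J\circ R(T)\circ J,$$
which equals $R(\emptyset)$ if $T=\emptyset$ and $J$ otherwise.

The marginal on $fam(n)$ thus gives mass $2^{-g}$ to $R(\emptyset)\times\{1\}$ and the remaining mass to $J\times\{0\}$. The projection to each other family is an explicit function of at most one bit $\eta_t$. So the network is 2-sparse, and its family marginals can be written down in polynomial time.

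Given $\mathsf A^{\downarrow\{n\}}=\{1\}$, the vector $\eta$ is a uniformly random correct computation of the circuit. Also, $\mathsf A^{\downarrow\{n-2\}}=Y\cup\{\gamma\}$ exactly when $\eta_k=1$. The posterior mass of $Y\cup\{\gamma\}$ is therefore the number of accepted inputs divided by $2^p$. $\square$

### 5.3. A local conversion procedure

It remains to compute the clique marginals without creating larger tables on the way. Section 5.1 of [6] relies on a RIP ordering of the cliques in which no node makes its first appearance earlier than one of its parents. Such an ordering need not exist.

**Example:** The DAG $1\to2\to5\leftarrow4\leftarrow3$ has a decomposable moral graph with cliques $\{1,2\}$, $\{2,4,5\}$ and $\{3,4\}$. In a RIP ordering $\{2,4,5\}$ cannot come last. So node 2 appears before node 1, or node 4 appears before node 3.

We add nodes one at a time instead of cliques, as in the join algorithm of [2,4]. For related directed computations in probability theory see [14].

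**Proposition 14** (Local conversion)**.** *Let $m$ be a BN, and let $C_1,\dots,C_r$ be the cliques of any triangulation. The marginals $m^{\downarrow C_l}$ can be computed from the family marginals by at most $\sum_l|C_l|$ compositions and at most as many marginalisations. Every assignment occurring in the computation is a marginal of some $m^{\downarrow C_l}$.*

**Proof.** Fix a join tree. At stage $j=1,\dots,n$ we pass from $m^{\downarrow C\cap[j-1]}$ to $m^{\downarrow C\cap[j]}$ for every clique $C$. Only the cliques containing $j$ change, and they form a subtree.

Choose a clique $C_*\supseteq fam(j)$. By Definition 2 and Proposition 1,
$$m^{\downarrow C_*\cap[j]}=m^{\downarrow C_*\cap[j-1]}\triangleright m^{\downarrow fam(j)}.$$
Visit the other cliques of the subtree outwards from $C_*$. If $C$ is reached from its neighbour $C'$, compute
$$m^{\downarrow C\cap[j]}=m^{\downarrow C\cap[j-1]}\triangleright m^{\downarrow C\cap C'\cap[j]}.\tag{4}$$
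The last operand is a marginal of the table already computed for $C'$.

To justify (4), delete the edge between $C$ and $C'$ from the join tree. Let $U$ and $U'$ be the unions of the cliques on the sides of $C$ and $C'$, respectively. Then $U\cap U'=C\cap C'$, this set contains $j$, and $fam(j)\subseteq U'$. Partition $[j]$ into
$$S=C\cap C'\cap[j-1],\qquad T=(U\setminus U')\cap[j-1],\qquad D=[j]\setminus(S\cup T).$$
We have $T\cup S=U\cap[j-1]$ and $D\cup S=U'\cap[j]$. For $i<j$, the set $fam(i)$ lies in some clique and in $[j-1]$, hence in one of these two sets. The set $fam(j)$ lies in $D\cup S$.

Proposition 2 gives $D\perp\!\!\!\perp T\mid S$. By decomposition,
$$\{j\}\perp\!\!\!\perp(C\setminus C')\cap[j-1]\mid S,$$
and (4) follows from Proposition 1. Each clique is updated once for each of its nodes. $\square$

## 6. Conclusions

The numbers of focal elements of the marginals of a belief network obey the screening inequalities, and they multiply over sets without common ancestors. When the frames are unrestricted, these are the only constraints, up to factors depending on the number of nodes. They determine the worst-case size $\Theta(F^{\omega(G)})$ of the best decomposable representation for each fixed graph, and Proposition 14 reaches that representation without any larger intermediate table. No triangulation heuristic can improve the exponent. On a single loop, one "local" marginal may have as many focal elements as the entire model.

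The lower bounds concern exact representations by lists of focal elements on the original variables. They need growing frames, since bounded frames and bounded cliques allow only boundedly many focal elements. Apart from Proposition 13, they do not restrict algorithms that answer a query without forming a decomposable model. We leave open for which classes of DAGs such algorithms can work in polynomial time.

## References

[1] A.S. Arun, S.V.M. Jayaraman, C. Ré, A. Rudra, Hypertree decompositions revisited for PGMs, arXiv:1807.00886, 2018.

[2] A. Atserias, M. Grohe, D. Marx, Size bounds and query plans for relational joins, SIAM J. Comput. 42 (4) (2013) 1737–1767; cited according to arXiv:1711.03860.

[3] C. Beeri, R. Fagin, D. Maier, M. Yannakakis, On the desirability of acyclic database schemes, J. ACM 30 (3) (1983) 479–513.

[4] M. Grohe, D. Marx, Constraint solving via fractional edge covers, ACM Trans. Algorithms 11 (1) (2014), Article 4.

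[5] K. Jain, Security based on network topology against the wiretapping attack, IEEE Wireless Commun. 11 (1) (2004) 68–71.

[6] R. Jiroušek, Local computations in Dempster–Shafer theory of evidence, Int. J. Approx. Reason. 53 (2012) 1155–1167.

[7] R. Jiroušek, V. Kratochvíl, P.P. Shenoy, On the relationship between graphical and compositional models for the Dempster–Shafer theory of belief functions, in: ISIPTA 2023, Proc. Mach. Learn. Res. 215 (2023) 259–269.

[8] R. Jiroušek, J. Vejnarová, Compositional models and conditional independence in evidence theory, Int. J. Approx. Reason. 52 (3) (2011) 316–334.

[9] R. Jiroušek, J. Vejnarová, M. Daniel, Compositional models of belief functions, in: Proceedings of ISIPTA 2007, Praha, 2007, pp. 243–252.

[10] S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990) 491–505.

[11] S.L. Lauritzen, D.J. Spiegelhalter, Local computations with probabilities on graphical structures and their application to expert systems, J. Roy. Stat. Soc. Ser. B 50 (1988) 157–224.

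[12] D. Marx, Tractable hypergraph properties for constraint satisfaction and conjunctive queries, J. ACM 60 (6) (2013), Article 42.

[13] P. Orponen, Dempster's rule of combination is #P-complete, Artif. Intell. 44 (1990) 245–253.

[14] R.D. Shachter, S.K. Andersen, K.L. Poh, Directed reduction algorithms and decomposable graphs, in: Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence, 1990.

[15] L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (3) (1979) 410–421.

[16] J. Vejnarová, A comparison of evidential networks and compositional models, Kybernetika 50 (2) (2014) 246–267.
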